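# The Echo State Property of Driven Random Recurrent Networks up to the Lyapunov Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field theory predicts that an input stabilizes a random recurrent network whenever a certain Lyapunov exponent is negative. This criterion is local, and it sends the width to infinity before the time. We prove that it implies the echo state property itself, for large finite networks, all initial states and all times. The result covers stationary ergodic inputs with occasional large values, such as Gaussian inputs, and the criterion is also necessary for exponential forgetting uniformly in the width. For arbitrary bounded inputs, a uniform version of the criterion gives forgetting for all but an exponentially small fraction of the initial states. Both results extend to leaky and gated units.

## I. Introduction

Reservoir computing feeds a signal into a fixed random recurrent network and trains only a readout. This requires the state of the network to be determined by the past input, regardless of the initialization. The requirement is known as the *echo state property* (ESP) [1]–[3]. Deciding when it holds is a basic problem of the field.

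Consider a tanh network of width $N$ with i.i.d. $\mathcal N(0,g^2/N)$ recurrent weights. The classical norm condition [1] gives the ESP for $g<1/2$. Its refinements [4], [5], and the probabilistic contraction estimate of [6], require a spectral radius below one and so stop at $g=1$. Driven networks, however, are observed to forget their initial state at much larger gains. The input-dependent criteria of [2], [7] use inputs that saturate all neurons at once. With Gaussian input weights of fixed scale, such inputs become ever rarer as $N$ grows.

Statistical physics offers a precise prediction. Dynamical mean-field theory [8] gives the largest Lyapunov exponent $\lambda$ of the driven network by a scalar recursion [9], [10]. Wainrib and Galtier [11] used the condition $\lambda<0$ as a *local* version of the ESP. Related analyses treat the infinite-width kernel recursion [12] and gated networks [13]. The mean-field limit is rigorous on fixed time horizons [14], [15].

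To our knowledge, it has remained open whether the local criterion implies the ESP. There are two difficulties. First, a driven network can have several locally stable responses [7], and mean-field theory does not describe initial states that depend on the weights. Second, the ESP concerns infinite time at fixed $N$, with the same weights used at every step.

Our main contribution is to prove the implication for input processes that occasionally take large values (Theorem 1). For tanh networks the threshold is exactly the predicted one (Theorem 3). For arbitrary bounded inputs we obtain forgetting outside an exponentially small set of initial states (Theorem 2). The common ingredient is a bound on the Jacobian that holds throughout a ball of macroscopic radius around a typical trajectory (Proposition 2).

The proofs use Bolthausen's Gaussian conditioning [16] and the matrix concentration theorem of Bandeira, Boedihardjo and van Handel [17]. Theorem 2 also uses the domination of a covariance map by its linearization, due to [16] for scalars and to Çakmak, Lu and Opper [18] for matrices. Combining local stability with rare contracting events is familiar from synchronization by noise [19].

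*Organization.* Section II states and proves the general results. Section III applies them to echo state networks, and Section IV concludes. The appendices contain the proofs of the intermediate results.

### A. Notations

The only scaling parameter is $N$. Bold lower-case letters denote arrays with $N$ rows, with norm $\|\mathbf v\|^2=N^{-1}\sum_i|v_i|^2$ and inner product $\langle\cdot,\cdot\rangle$. For a random vector, $\|v\|$ is the $L^2$ norm. Operator norms are the induced ones, and $\preceq$ is the positive semidefinite order. The matrix $E_r$ has a single nonzero entry, a one at $(r,r)$.

A *word* is a finite sequence of inputs, and $u_{[r,t)}=(u_r,\dots,u_{t-1})$. For a sequence of operators we write $L_{t:r}=L_{t-1}\cdots L_r$ and $L_{t:t}=I$. Constants $C$ may change from line to line and do not depend on $N$ or on time. Constants $C_T$ may also depend on a horizon $T$.

*Overwhelming probability.* An event concerning the random network holds *w.o.p.* if its probability is at least $1-e^{-cN}$ for some $c>0$ and all large $N$. A quantity is $o(1)$ if it is w.o.p. smaller than any fixed tolerance.

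## II. Analysis of the Driven Dynamics

Neuron $i$ has a state $s_{t,i}\in\mathsf S\subset\mathbb R^m$, whose first coordinate $x_{t,i}$ is its output. Given inputs $u_t\in\mathbb R^p$, the network evolves as

$$
s_{t+1,i}=F(s_{t,i},z_{t,i},h_i(u_t)),\qquad z_{t,i}=\big((J_k\mathbf x_t)_i\big)_{k\le K},\qquad h_i(u)=b_i+G_iu. \tag{1}
$$

We write $\Phi_w$ for the map on states generated by a word $w$. The network has the ESP for a two-sided input $u$ if (1) has exactly one solution $(\mathbf s_t)_{t\in\mathbb Z}$ in $\mathsf S^N$. A solution always exists by compactness.

**Assumption 1.** The set $\mathsf S$ is compact and convex with nonempty interior. The map $F:\mathsf S\times\mathbb R^K\times\mathbb R^K\to\mathsf S$ is $C^2$ with bounded first and second derivatives, and $\|\partial_sF\|\le\kappa<1$. The matrices $J_1,\dots,J_K$ are independent with i.i.d. $\mathcal N(0,1/N)$ entries. The parameters $\theta_i=(b_i,G_i)$ are i.i.d., sub-Gaussian, and independent of these matrices.

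Assumption 1 is in force throughout. W.o.p. we have $\|J_k\|\le3$ and $\|\boldsymbol\theta\|\le C$, and we always work on this event. One step of (1) is then $C_0$-Lipschitz in the state and the input, for a constant $C_0\ge1$.

For examples, let $y_k=g_kz_k+h_k$, let $\varsigma$ be the logistic function, and let $0\le\kappa_0<1$.

- *Leaky echo state networks* have $F=\kappa_0s+(1-\kappa_0)\tanh y_1$.
- *LSTM units* with forget gate capped at $\kappa_0$ have $c^+=\kappa_0\varsigma(y_1)c+\varsigma(y_2)\tanh y_3$ and $x^+=\varsigma(y_4)\tanh c^+$. Take $s=(x,Rc)$ with $R$ large.
- *GRU units* with capped gate $f=\kappa_0\varsigma(y_1)$ have $F=fs+(1-f)\tanh(\varsigma(y_2)g_3z_3+h_3)$. They are covered when the drive $h_3$ is bounded, after a smooth cutoff in $h_3$.

Fix a law $\mu$ on $\mathsf S$. Let $\mathbf s_0,\mathbf s_0'$ have i.i.d. rows with law $\mu$, independently of each other and of the weights.

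**Definition 1 (Limit Network).** Take independent variables $\theta\sim\theta_1$, $s_0,s_0'\sim\mu$, and standard Gaussians $\xi_j,\gamma_{kj}$ for $j\ge1$, $k\le K$. Fix an orthonormal basis $(\psi_j)$ of the $L^2$ space of all these variables, and define isometries by $W_k\psi_j=\gamma_{kj}$. The variables $W_kf$ are then jointly centered Gaussian, independent of $(\theta,s_0,s_0',\xi)$, and satisfy $\mathbb E[W_kf\,W_lf']=\delta_{kl}\mathbb E[ff']$. The limit network is

$$
s_{t+1}=F\big(s_t,(W_kx_t)_{k\le K},h(u_t)\big).
$$

We denote its maps by $\Phi_w$ as well. A state $\Phi_w(s_0)$ is called *reachable*, and its *counterpart* is $\Phi_w(\mathbf s_0)$.

A *program* is a finite list of vectors in $\mathbb R^N$. It starts from the columns of $\boldsymbol\theta,\mathbf s_0,\mathbf s_0'$ and independent standard Gaussian vectors $\boldsymbol\xi_j$. Each further step either applies a continuous function of at most linear growth row by row, or multiplies a listed vector by $J_1,\dots,J_K$. The same steps with $W_k$ in place of $J_k$ define the *program variables*.

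**Proposition 1 (Decoupling).** For every program, the 2-Wasserstein distance between the empirical law of its rows and the law of its program variables is $o(1)$.

*Proof.* This is a version of known results [14]–[16]. See Appendix A. ∎

Along a trajectory of the limit network, set $A_t=\partial_sF$ and $B_{tk}=\partial_{z_k}F$. The tangent dynamics is

$$
L_tv=A_tv+\sum_kB_{tk}W_kv^{(1)}, \tag{2}
$$

where $v^{(1)}$ is the first coordinate of $v$. Norms of these operators are taken over vectors $v$ of program variables. We enlarge $C_0$ so that $\|L_t\|\le C_0$.

Write $L_{t:r}(s,w)$ for the products along the trajectory that starts at $s$ and is driven by a word $w$ of length $T$. Define

$$
\ell(w)=\sup_{s\text{ reachable}}\log\|L_{T:0}(s,w)\|.
$$

This function is lower semicontinuous and subadditive under concatenation. For a stationary ergodic input, Kingman's theorem therefore gives the *mean-field Lyapunov exponent*

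$$
\lambda=\lim_{T\to\infty}T^{-1}\ell(u_{[0,T)})\in[-\infty,\infty)\quad\text{a.s.} \tag{3}
$$

Call a word $w$ an *$\eta$-reset* if $\Phi_w(\mathsf S^N)$ has diameter at most $\eta$ w.o.p.

**Assumption 2.** The input $(u_t)_{t\in\mathbb Z}$ is stationary and ergodic. For every $\eta>0$ there are $n$ and a Borel set $\mathcal W$ of $\eta$-resets of length $n$ such that $\mathbb P(u_{[-n,0)}\in\mathcal W\mid u_0,u_1,\dots)>0$ a.s.

**Lemma 1.** Suppose that, for every $R$, $\sup_{s,|z|\le R}\|\partial_zF(s,z,h)\|\to0$ as $\min_k|h_k|\to\infty$. Suppose also that for each $u\ne0$ all coordinates of $G_1u$ are a.s. nonzero. Then for every $\eta>0$ there are $n,M$ such that every word of $n$ inputs of norm at least $M$ is an $\eta$-reset.

*Proof.* See Appendix D. ∎

The lemma applies to leaky networks and LSTM units with nondegenerate Gaussian input weights. For these, a stationary ergodic input satisfies Assumption 2 if, for all $n$ and $M$,

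$$
\mathbb P\big(|u_{-1}|,\dots,|u_{-n}|\ge M\ \big|\ u_0,u_1,\dots\big)>0\quad\text{a.s.} \tag{4}
$$

Examples are i.i.d. inputs with unbounded support, and any stationary ergodic signal observed in independent Gaussian white noise, however weak.

**Theorem 1.** Under Assumption 2 the following are equivalent.

(a) $\lambda<0$.

(b) There are $\rho<1$ and an a.s. finite function $C(u)$, independent of $N$ and of the weights, such that w.o.p.

$$
\|\Phi_w(\mathbf s)-\Phi_w(\mathbf s')\|\le C(u)\rho^t\|\mathbf s-\mathbf s'\|,\qquad w\in\{u_{[0,t)},u_{[-t,0)}\}, \tag{5}
$$

simultaneously for all $\mathbf s,\mathbf s'\in\mathsf S^N$, all $t\ge0$, and all $u$ with $C(u)<\infty$.

Under (a), any $\rho\in(\max\{e^\lambda,\kappa\},1)$ is admissible. In particular, w.o.p. the network has the ESP for almost every input.

The second result needs no resets. Let $\mathcal U$ be any set of one-sided input sequences with values in a common bounded set. Let $s_t^u$ and $L_t^u$ refer to the trajectory started at $s_0$ and driven by $u$, and put

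$$
\lambda_{\mathcal U}=\limsup_{T\to\infty}T^{-1}\sup_{u\in\mathcal U,\ t\ge0}\log\|L^u_{t+T:t}\|.
$$

**Theorem 2.** Let $\lambda_{\mathcal U}<0$ and $\max\{e^{\lambda_{\mathcal U}},\kappa\}<\rho<1$. There are $C,c>0$ such that w.o.p. there is a set $\Omega_N\subset\mathsf S^N$ with $\mu^{\otimes N}(\Omega_N)\ge1-e^{-cN}$ and

$$
\|\Phi_{u_{[0,t)}}(\mathbf s)-\Phi_{u_{[0,t)}}(\mathbf s')\|\le C\rho^t\qquad\text{for all }\mathbf s,\mathbf s'\in\Omega_N,\ u\in\mathcal U,\ t\ge0.
$$

**Remark 1.** The exceptional set cannot be dropped in this generality. For $F=\tanh^3(gz)$ and $\mu=\delta_0$ the exponent is $-\infty$. Yet for large $g$ the limit network preserves the inequality $\|x\|^2\ge1/2$.

Both theorems rest on the following estimate. Its radius $\varepsilon$ is independent of $N$ and of the trajectory.

**Proposition 2 (Contraction near a Trajectory).** Let $\kappa<\rho<1$. There is a constant $C$, and for each $T\ge1$ an $\varepsilon>0$, with the following property. Let $s$ be reachable with counterpart $\mathbf s$, and let $w$ have length $T$. Suppose that

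$$
\|L_{t:r}(s,w)\|\le\Lambda\rho^{t-r}\qquad(0\le r\le t\le T). \tag{6}
$$

Then w.o.p.

$$
\|D\Phi_{w'}(\mathbf s')\|\le CT^4\Lambda^3\rho^T \tag{7}
$$

simultaneously for all $\mathbf s'\in\mathsf S^N$ and $w'$ with $\|\mathbf s'-\mathbf s\|\le\varepsilon$ and $|w'-w|\le\varepsilon$.

*Proof.* See Appendices B and C. ∎

### A. The Proof of Theorem 1

Assume (b). Fix $u$ with $C(u)<\infty$, a time $t$, a reachable state, and a vector of program variables. Differentiating (5) and applying Proposition 1 gives $\ell(u_{[0,t)})\le\log C(u)+t\log\rho$. Hence (a) holds.

For the converse we use a covering bound twice. Let $f$ be subadditive on words, with $f\le\log C_0$ on single inputs. Let $O$ be a set of words of length $n$ on which $f\le n\log\varrho$, where $\varrho<1$. Then

$$
f(u_{[r,t)})\le(t-r)\log\varrho+\Big(n+\#\{j\in[r,t):u_{[j,j+n)}\notin O\}\Big)\log\frac{C_0}{\varrho}. \tag{8}
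$$

To see this, move through $[r,t)$ from the left. Advance by $n$ steps when the next $n$ inputs fit in the interval and form a word of $O$, and by one step otherwise. The large bracket in (8) bounds the number of single steps.

Now assume (a) and choose $\max\{e^\lambda,\kappa\}<\rho_0<\rho_1<\rho_2<\rho$.

*Step 1: the block length.* For $w$ of length $T$ let

$$
\Lambda(w)=\max_{0\le r\le t\le T}\rho_0^{r-t}e^{\ell(w_{[r,t)})},\qquad\Gamma(w)=CT^4\Lambda(w)^3\rho_0^T.
$$

Apply (8) with $f=\ell$ and $O=\{\ell\le n\log\rho_0\}$. This gives

$$
\mathbb E\log\Lambda(u_{[0,T)})\le\big(n+T\,\mathbb P(u_{[0,n)}\notin O)\big)\log(C_0/\rho_0).
$$

By (3), the probability tends to zero as $n\to\infty$. Thus $T^{-1}\mathbb E\log\Lambda\to0$, and we can fix $T$ with $\mathbb E\log\Gamma(u_{[0,T)})<T\log\rho_1$. Let $\varepsilon$ be the radius given by Proposition 2 for $T$ and $\rho_0$.

*Step 2: a reset followed by lasting contraction.* Define

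$$
Q(u)=\sup_{j\ge0}\ \rho_1^{-jT}\prod_{i<j}\Gamma(u_{[iT,(i+1)T)}).
$$

By Birkhoff's theorem for the $T$-step shift, the averages of $\log\Gamma$ converge to a limit whose mean is below $T\log\rho_1$. So $\mathbb P(Q\le Q_0)>0$ for some finite $Q_0$.

Take $\mathcal W$ from Assumption 2 with $\eta=\varepsilon/(2Q_0)$, and let $n_0$ be its word length. Since $Q$ depends only on $u_0,u_1,\dots$, the event $\{Q\le Q_0,\ u_{[-n_0,0)}\in\mathcal W\}$ has positive probability. By ergodicity, a.s. there is a finite $\tau\ge n_0$ such that the input shifted by $\tau$ belongs to this event.

*Step 3: long words contract the whole state space.* Call a word of length $n$ *good* if it has an open neighborhood such that, w.o.p., $\Phi_{w'}$ is $\rho_2^n$-Lipschitz on $\mathsf S^N$ for all $w'$ in the neighborhood.

Fix an input with $\tau<\infty$, let $n>\tau$, and put $w=u_{[0,n)}$. Use the trajectory from $\mathbf s_0$ under $w$ as a reference. Apply Proposition 2 on each complete block $[\tau+jT,\tau+(j+1)T)$ inside $[0,n)$. These finitely many conclusions and the reset property hold together w.o.p.

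At time $\tau$, every trajectory driven by $w$ is within $\eta$ of the reference. By induction, using (7) and the convexity of $\mathsf S^N$, its distance at time $\tau+jT$ is at most

$$
\eta\prod_{i<j}\Gamma(u_{[\tau+iT,\tau+(i+1)T)})\le\eta Q_0=\varepsilon/2.
$$

If $w'$ lies in a sufficiently small neighborhood of $w$, independent of $N$, then replacing $w$ by $w'$ moves every trajectory by at most $\varepsilon/2$. So (7) applies on every block to every trajectory driven by $w'$. The chain rule gives

$$
\sup_{\mathbf s}\|D\Phi_{w'}(\mathbf s)\|\le C_0^{\tau+T}Q_0\,\rho_1^{\,n-\tau-T}.
$$

This is at most $\rho_2^n$ for large $n$. Hence a.s. $u_{[0,n)}$ is good for all large $n$.

*Step 4: infinite time.* Choose $\delta>0$ with $\rho_2(C_0/\rho_2)^\delta<\rho$. Choose $n$ such that $u_{[0,n)}$ is good with probability greater than $1-\delta$. Countably many of the neighborhoods in Step 3 cover the good words. A finite union $O$ of them therefore also has probability greater than $1-\delta$.

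W.o.p., all maps $\Phi_w$ with $w\in O$ are $\rho_2^n$-Lipschitz. On this single event, apply (8) to the logarithm of the Lipschitz constant. By Birkhoff's theorem, the times $j$ with $u_{[j,j+n)}\notin O$ have density below $\delta$ in both time directions. This proves (5), with $C(u)$ determined by those times alone.

Finally, apply (5) to $u_{[-t,0)}$ and to all shifts of $u$, and let $t\to\infty$. Any two solutions on $\mathbb Z$ must coincide. ∎

### B. The Proof of Theorem 2

Choose $\max\{e^{\lambda_{\mathcal U}},\kappa\}<\rho_0<\rho$. There is then a finite $\Lambda$ such that

$$
\|L^u_{t:r}\|\le\Lambda\rho_0^{t-r}\qquad(u\in\mathcal U,\ 0\le r\le t). \tag{9}
$$

The next lemma reduces the infinite time axis to finitely many programs.

**Lemma 2.** Under (9), the set $\{s_t^u:u\in\mathcal U,\ t\ge0\}$ is totally bounded in $L^2$. Moreover, $\sup_{u\in\mathcal U}\|s_t^u-\Phi_{u_{[0,t)}}(s_0')\|\to0$ as $t\to\infty$.

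*Proof.* See Appendix E. ∎

Fix $T$ with $CT^4\Lambda^3\rho_0^T\le\min\{1/4,\rho^T\}$, and take $\varepsilon$ from Proposition 2. For $\delta<\varepsilon/4$, choose a finite $\delta$-net $(s^l,w^l)$ among the pairs $(s_t^u,u_{[t,t+T)})$. Let $\mathbf s^l$ be the counterpart of $s^l$. W.o.p., (7) holds for every $l$, and all distances among the arrays $\mathbf s_0$, $\mathbf s^l$ and $\Phi_{w^l}(\mathbf s^l)$ are within $\delta$ of their limits.

Fix $u\in\mathcal U$ and let $\mathbf s_t,\mathbf s_t'$ be the trajectories from $\mathbf s_0,\mathbf s_0'$. Let $l(j)$ index the net point for time $jT$, and set $d_j=\|\mathbf s_{jT}-\mathbf s^{l(j)}\|$. Then $d_0\le2\delta$. Suppose $d_j\le\varepsilon/2$, and write $l=l(j)$ and $w=u_{[jT,(j+1)T)}$. We have

$$
\begin{aligned}
d_{j+1}&\le\|\Phi_w(\mathbf s_{jT})-\Phi_w(\mathbf s^l)\|+\|\Phi_w(\mathbf s^l)-\Phi_{w^l}(\mathbf s^l)\|+\|\Phi_{w^l}(\mathbf s^l)-\mathbf s^{l(j+1)}\|\\
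&\le d_j/4+C_T\delta.
\end{aligned}
$$

The first term is bounded by (7), and the second by Lipschitz continuity in the input. For the third, both limit states are within $C_T\delta$ of $s^u_{(j+1)T}$. For small $\delta$ we conclude that $d_j\le\varepsilon/2$ for all $j$ and all $u\in\mathcal U$.

By Lemma 2 there is $j_0$ such that the two limit trajectories are within $\varepsilon/4$ at time $j_0T$, for all $u$. Proposition 1, applied to a finite net of input prefixes, gives $\|\mathbf s_{j_0T}-\mathbf s'_{j_0T}\|\le\varepsilon/2$ for all $u$, w.o.p. From then on both trajectories start each block in the same $\varepsilon$-ball, and their distance shrinks by the factor $\rho^T$ per block.

Thus $\|\mathbf s_t-\mathbf s_t'\|\le C\rho^t$ for all $u$ and $t$, w.o.p. over the weights and $(\mathbf s_0,\mathbf s_0')$. By Markov's inequality, w.o.p. over the weights the conditional failure probability is at most $e^{-cN}$. Fix a value of $\mathbf s_0$ that does at least as well as this average, and let $\Omega_N$ be the set of successful $\mathbf s_0'$. The triangle inequality completes the proof. ∎

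## III. Application to Echo State Networks

Consider the network

$$
\mathbf x_{t+1}=\tanh(gJ\mathbf x_t+\mathbf b+Gu_t),\qquad\mathbf x_t\in[-1,1]^N, \tag{10}
$$

with $g>0$. The entries of $\mathbf b$ and $G$ are independent centered Gaussians with variances $\sigma_b^2\ge0$ and $\sigma^2>0$. Here $\kappa=0$. With $\phi=\tanh$, $\xi\sim\mathcal N(0,1)$ and $q_0=0$, the mean-field recursion of [10], [11] reads

$$
a_t=g^2q_t+\sigma_b^2+\sigma^2|u_t|^2,\qquad q_{t+1}=\mathbb E_\xi\,\phi(\sqrt{a_t}\xi)^2,\qquad\chi_t=g^2\,\mathbb E_\xi\,\phi'(\sqrt{a_t}\xi)^2. \tag{11}
$$

**Theorem 3.** For a stationary ergodic input, the exponent (3) of the network (10) with $\mu=\delta_0$ is

$$
\lambda=\lim_{T\to\infty}\frac1{2T}\sum_{t<T}\log\chi_t. \tag{12}
$$

(i) There is $M_0=M_0(g,\sigma,\sigma_b)$ with the following property. If $\lambda<0$ and (4) holds for $M=M_0$ and all $n$, then w.o.p. the network has the ESP for almost every input. Moreover, (5) holds for every $\rho\in(e^\lambda,1)$.

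(ii) Suppose $\lambda>0$ and $\mathbb P(u_0\ne0)>0$. Draw the entries of $\mathbf x_0,\mathbf x_0'$ independently from any law on $[-1,1]$ that is not a point mass. Then for almost every input, with the inner limit taken in probability,

$$
\limsup_{t\to\infty}\lim_{N\to\infty}\|\mathbf x_t-\mathbf x_t'\|^2\ge\frac{1-e^{-2\lambda}}{g^2}.
$$

(iii) For every $\mu$ and every class $\mathcal U$ as in Theorem 2,

$$
\lambda_{\mathcal U}\le\limsup_{T\to\infty}\frac1{2T}\sup_{u\in\mathcal U,\ t\ge0}\ \sum_{r=t}^{t+T-1}\log\chi_r.
$$

With $\mu$ uniform, part (iii) and Theorem 2 give forgetting outside an exponentially small fraction of the cube whenever this bound is negative. Part (i) shows that no gain is too large for the ESP.

**Corollary 1.** Let the inputs be i.i.d. scalar standard Gaussians. If $\sigma\ge1.01\,g^2$, then w.o.p. the network (10) has the ESP for almost every input.

*Proof.* Since $\int\phi'(y)^2dy=4/3$, we have

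$$
\chi_t\le\frac{4g^2}{3\sqrt{2\pi a_t}}\le\frac{4g^2}{3\sqrt{2\pi}\,\sigma|u_t|}. \tag{13}
$$

Also $\mathbb E\log|u_0|>-0.636$. Hence $2\lambda\le\log(1.005\,g^2/\sigma)<0$. ∎

### A. Proof of Theorem 3

Along any trajectory of the limit network, $y_t=gWx_t+h(u_t)$ is centered Gaussian. Its variance $a_t$ follows (11), started from $q_0=\|x_0\|^2$. The tangent map is $L_tv=g\phi'(y_t)Wv$.

Write $y_t=\sqrt{a_t}\,\xi$ and $Wv=\alpha\xi+\alpha'\xi'$, where $\xi,\xi'$ are independent standard Gaussians and $\alpha^2+\alpha'^2=\|v\|^2$. Since $\phi'(y)^2$ decreases in $|y|$, Chebyshev's association inequality gives

$$
\|L_tv\|^2=\alpha^2g^2\,\mathbb E[\phi'(y_t)^2\xi^2]+\alpha'^2\chi_t\le\chi_t\|v\|^2.
$$

If $\mathbb E[vx_t]=0$, then $Wv$ is independent of $y_t$. In that case equality holds and $\mathbb E[(L_tv)x_{t+1}]=0$. Starting from $v=\xi_1$, we obtain

$$
\|L_{t:r}\|^2=\prod_{j=r}^{t-1}\chi_j. \tag{14}
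$$

Each $a_t$ is nondecreasing in $q_0$, and $\chi_t$ decreases in $a_t$. So (14) is largest for $q_0=0$. This proves (12) and (iii).

For (i), apply Proposition 2 with $\rho=1/2$, $\Lambda=1$, and $T$ so large that the bound (7) is at most $1/2$. Choose $M_0$ so that (13) gives $\chi_t\le1/4$ whenever $|u_t|\ge M_0$. Enlarge $M_0$ so that, by Lemma 1, any $n_0$ such inputs form an $\varepsilon$-reset. By (14) and (7), any $n_0+jT$ such inputs then form a $2^{1-j}\varepsilon$-reset. Thus Assumption 2 holds, and Theorem 1 applies.

For (ii), let $\bar a_t,\bar q_t,\bar\chi_t$ solve (11) from $\bar q_0=\|x_0\|^2$. After the first nonzero input we have $0<q_t\le\bar q_t\le1$. Since $\phi(y)/y$ decreases for $y>0$,

$$
\log\frac{\bar q_{t+1}}{q_{t+1}}\le\log\frac{\bar a_t}{a_t}\le\frac{g^2}{g^2+\sigma^2|u_t|^2}\log\frac{\bar q_t}{q_t}.
$$

By ergodicity, $\bar a_t/a_t\to1$. The function $\sqrt a\,\mathbb E\phi'(\sqrt a\xi)^2$ increases in $a$, so $\sqrt{a_t/\bar a_t}\le\bar\chi_t/\chi_t\le1$. Hence (12) also holds with $\bar\chi_t$.

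Let $d_t=g^2\|x_t-x_t'\|^2$, which is positive because $\phi$ is injective. The variables $y_t,y_t'$ have variance $\bar a_t$ and correlation $\varrho=1-d_t/(2\bar a_t)$. Expand $\phi(\sqrt{\bar a_t}\,\cdot)$ in orthonormal Hermite polynomials, with coefficients $c_n$. Using $1-\varrho^n\ge n(1-\varrho)-\binom n2(1-\varrho)^2$ and $|\phi''|\le2\phi'$, we get

$$
d_{t+1}=2g^2\sum_nc_n^2(1-\varrho^n)\ge\bar\chi_td_t-\frac{g^2d_t^2}{4}\,\mathbb E\phi''(y_t)^2\ge\bar\chi_td_t(1-d_t).
$$

If $\limsup d_t<1-e^{-2\lambda}$, this forces exponential growth of the bounded sequence $d_t$, a contradiction. Proposition 1 now gives (ii). ∎

## IV. Conclusion

For Gaussian inputs, and more generally under Assumption 2, a negative mean-field Lyapunov exponent implies the echo state property of wide finite networks. The same condition is necessary for exponential forgetting uniformly in the width. For arbitrary bounded inputs, its uniform version implies that all but an exponentially small fraction of initial states are forgotten.

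Three questions remain. The factor $C(u)$ contains the waiting time for a reset, and we have not estimated it. For $\lambda>0$ we exclude a forgetting time independent of $N$, but not one that diverges with $N$. Finally, we have not determined whether the exceptional set of Theorem 2 is needed for weakly driven tanh networks.

## Appendix A. Proof of Proposition 1

Go through the multiplications of a program in order. Call the multiplied vector a *query* if its program variable is not a linear combination of those of the earlier queries. If it is such a combination, replace the outputs of this multiplication by the same combination of earlier outputs. The resulting *reduced program* has the same program variables as the original.

Wasserstein neighborhoods are generated by finitely many bounded Lipschitz test functions together with the second moment. Hoeffding's and Bernstein's inequalities therefore give the claim for the starting vectors. They also show that it persists when independent Gaussian columns are appended. It persists under row-wise steps because continuous maps of linear growth act continuously on Wasserstein space.

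Write a new query of the reduced program as $\mathbf v=\sum_jc_j\mathbf v_j+\mathbf v^\perp$, with $\mathbf v^\perp$ orthogonal to the earlier queries $\mathbf v_j$. Their limiting Gram matrix is invertible, so $c_j$ and $\|\mathbf v^\perp\|$ are within $o(1)$ of their limits. Given all earlier vectors, the restrictions of the $J_k$ to the orthogonal complement of the earlier queries are still independent Gaussian [16]. Hence $J_k\mathbf v^\perp$ is $\|\mathbf v^\perp\|$ times a fresh standard Gaussian vector. In Definition 1, likewise, the $W_kv^\perp$ are independent Gaussians of variance $\|v^\perp\|^2$, independent of all earlier variables. Induction proves the claim for the reduced program.

Finally, the vectors of the two programs differ by $o(1)$, again by induction. Multiplications preserve this because $\|J_k\|\le3$, and because a vector that is not a query is within $o(1)$ of its replacing combination. Row-wise steps preserve it by Wasserstein continuity, applied to the joint empirical law. ∎

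## Appendix B. Two Bounds for the Linearized Dynamics

Fix a trajectory on the times $0,\dots,T$. Define strictly lower triangular matrices and a map preserving the order $\preceq$ by

$$
M_k(t,r)=(A_{t:r+1}B_{rk})^{(1)}\quad(r<t),\qquad\mathcal R(\Delta)=\sum_k\mathbb E[M_k\Delta M_k^\top]. \tag{15}
$$

Thus $M_k$ is the Jacobian of the output path of one neuron with respect to its $k$th field path.

**Lemma 3.** Under (6), for $r\le t\le T$,

$$
\sum_{j\ge0}[\mathcal R^j(E_r)]_{tt}\le C\Lambda^2\rho^{2(t-r)}, \tag{16}
$$

and the terms with $j>t-r$ vanish.

*Proof.* The last claim follows from triangularity. Define program variables recursively by

$$
y_t=\xi_1\mathbf 1_{\{t=r\}}+\sum_k\sum_{t'<t}M_k(t,t')W_ky_{t'}.
$$

For $t>r$, $y_t$ is the first coordinate of $L_{t:r+1}\sum_kB_{rk}W_k\xi_1$. Hence $\|y_t\|\le C\Lambda\rho^{t-r}$ for all $t\ge r$.

Let $\mathcal G$ be generated by $\theta$, $s_0$, and the fields $W_kx$ along the whole trajectory, including the part leading from $s_0$ to $s$. The matrices $M_k$ and all outputs $x$ are $\mathcal G$-measurable. Suppose $\mathbb E[y_{t'}\mid\mathcal G]=0$ for $t'<t$. Then the Gaussians $W_ky_{t'}$ are uncorrelated with the fields, and so are independent of $(\mathcal G,\xi_1)$. It follows that $\mathbb E[y_t\mid\mathcal G]=0$.

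By induction this independence holds at all times. Therefore $\mathbb E[yy^\top]=E_r+\mathcal R(\mathbb E[yy^\top])$, and iterating shows that the left side of (16) equals $\|y_t\|^2$. ∎

For the next lemma we use the following theorem of [17]. Let $X=X_0+\sum_\alpha g_\alpha X_\alpha$, with self-adjoint $d\times d$ coefficients and i.i.d. standard Gaussians $g_\alpha$. Let $X_{\rm free}$ be obtained by replacing the $g_\alpha$ with free standard semicircular elements. Put $\sigma_X^2=\|\sum_\alpha X_\alpha^2\|$ and $v_X=\sup_{|c|\le1}\|\sum_\alpha c_\alpha X_\alpha\|_F$. Then, with probability at least $1-e^{-\tau^2}$, every eigenvalue of $X$ lies within

$$
C\big(\sqrt{v_X\sigma_X}\,(\log d)^{3/4}+v_X\tau\big) \tag{17}
$$

of the spectrum of $X_{\rm free}$, where $C$ is universal. The free computation below is in the spirit of the strong Haagerup inequality [20].

**Lemma 4.** Let $M_{ki}$, for $k\le K$ and $i\le N$, be deterministic strictly lower triangular $n\times n$ matrices of norm at most $R$. Set

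$$
\mathbf M_k=\bigoplus_iM_{ki},\qquad\mathcal R_N(\Delta)=\frac1N\sum_{k,i}M_{ki}\Delta M_{ki}^\top,\qquad\beta=\sum_{j<n}\operatorname{tr}\mathcal R_N^j(I).
$$

For $N\ge N_0$, with probability at least $1-e^{-cN}$,

$$
\Big\|\Big(I-\sum_k\mathbf M_k(J_k\otimes I_n)\Big)^{-1}\Big\|\le4(1+\sqrt KR)\,n\beta.
$$

Here $c>0$ and $N_0$ depend only on $n,K,R$.

*Proof.* Realize the semicircular elements as $\mathsf c_{kij}+\mathsf c_{kij}^*$, where the creation operators on the full Fock space satisfy $\mathsf c_\alpha^*\mathsf c_{\alpha'}=\delta_{\alpha\alpha'}$. The free version of $J_k$ is $\mathsf U_k+\mathsf V_k$, with $\mathsf U_k=N^{-1/2}(\mathsf c_{kij})_{ij}$ and $\mathsf V_k=N^{-1/2}(\mathsf c^*_{kij})_{ij}$. For $\mathbf D=\bigoplus_iD_i$ with average $\bar D=N^{-1}\sum_iD_i$, direct multiplication gives

$$
\mathsf U_k^*\mathbf D\mathsf U_l=\mathsf V_k\mathbf D\mathsf V_l^*=\delta_{kl}\bar D,\qquad\mathsf V_k\mathbf D\mathsf U_l=\delta_{kl}\mathbf D/N, \tag{18}
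$$

where identity tensor factors are suppressed.

Let $Y=\sum_k\mathbf M_k\mathsf U_k$ and $Z=\sum_k\mathbf M_k\mathsf V_k$, so that $Y^n=Z^n=0$. With $\mathcal R_N^*$ the adjoint of $\mathcal R_N$, (18) gives for $j\ge1$

$$
(Y^j)^*Y^j=(\mathcal R_N^*)^j(I),\qquad Z^j(Z^j)^*=\bigoplus_i\sum_kM_{ki}\mathcal R_N^{j-1}(I)M_{ki}^\top.
$$

The matrices $\mathcal R_N^j(I)$ and $(\mathcal R_N^*)^j(I)$ are positive semidefinite with equal traces. Summing the Neumann series and using Cauchy–Schwarz, we get

$$
\|(I-Y)^{-1}\|\le\sqrt{n\beta},\qquad\|(I-Z)^{-1}\|\le(1+\sqrt KR)\sqrt{n\beta}.
$$

Moreover, $I-Y-Z=(I-Z)(I-Y)-ZY$, and $\|ZY\|\le KR^2/N$ by (18). Since $\beta$ is bounded in terms of $n,K,R$, for large $N$ we obtain

$$
\|(I-Y-Z)^{-1}\|\le2(1+\sqrt KR)\,n\beta.
$$

Let $X$ be the self-adjoint dilation of $I-\sum_k\mathbf M_k(J_k\otimes I_n)$. It has $\sigma_X\le CKR$ and $v_X\le R\sqrt{2nK/N}$. The last display gives a gap around zero in the spectrum of $X_{\rm free}$. For $\tau=\sqrt{cN}$ with $c$ small, (17) is at most half of this gap for large $N$. ∎

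## Appendix C. Proof of Proposition 2

Collect the derivatives at neuron $i$ along a trajectory into $\omega_i=(A_{t,i},B_{tk,i})_{t<T,\,k\le K}$. These lie in the compact set $\mathsf A$ defined by $\|A_t\|\le\kappa$ and $|B_{tk}|\le\sup\|\partial_zF\|$. For any $\boldsymbol\omega\in\mathsf A^N$, let $\hat L_t$ be (2) with these coefficients and with $J_k$ in place of $W_k$.

Take the reduced program that computes $\mathbf s$, its trajectory under $w$, and the coefficients along it. Call these coefficients $\boldsymbol\omega^0$. Since $F$ has bounded second derivatives, the coefficients generated by $(\mathbf s',w')$ are within $C_T\varepsilon+o(1)$ of $\boldsymbol\omega^0$. It therefore suffices to bound $\hat L_{T:0}$ for all $\boldsymbol\omega\in\mathsf A^N$ with

$$
\|\boldsymbol\omega-\boldsymbol\omega^0\|\le\delta, \tag{19}
$$

where $\delta>0$ may depend on $T$ but not on $(s,w)$.

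*Step 1: removing the dependence on the weights.* Let $\mathbf e_1,\dots,\mathbf e_\nu$ be the Gram–Schmidt basis of the queries. Take fresh standard Gaussian vectors $\boldsymbol\xi_{kl}$ and define

$$
\tilde J_k\mathbf v=J_k\mathbf v-\sum_{l\le\nu}\langle\mathbf e_l,\mathbf v\rangle(J_k\mathbf e_l-\boldsymbol\xi_{kl}).
$$

By the conditioning in Appendix A, $(\tilde J_k)$ has the law of $(J_k)$ and is independent of $\boldsymbol\omega^0$. Let $\tilde L_t$ be $\hat L_t$ with $\tilde J_k$ in place of $J_k$. Telescoping gives

$$
\hat L_{T:0}=\tilde L_{T:0}+\sum_{j<T}\hat L_{T:j+1}(\hat L_j-\tilde L_j)\tilde L_{j:0}. \tag{20}
$$

*Step 2: the independent part.* We claim that w.o.p., uniformly over (19),

$$
\|\tilde L_{t:0}\|\le CT^3\Lambda^2\rho^t\qquad(t\le T). \tag{21}
$$

Fix $\eta>0$ and a finite $\eta$-net of $\mathsf A$. Under (19), at most $(\delta/\eta)^2N$ rows of $\boldsymbol\omega$ differ from those of $\boldsymbol\omega^0$ by more than $\eta$. Round these rows to the net and replace the others by $\omega_i^0$. Every row moves by at most $\eta$, so $\tilde L_{t:0}$ changes by at most $C_T\eta$. Given $\eta$ and $c>0$, there are at most $e^{cN/2}$ rounded arrays once $\delta$ is small. They are all determined by $\boldsymbol\omega^0$.

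For a rounded array, form $M_{ki}$ as in (15) and multiply its $(t,r)$ entry by $\rho^{r-t}$. The rescaled matrices have norm at most $C/(\rho-\kappa)$. By Proposition 1, the associated $\mathcal R_N$ is within $C_T(\delta+\eta)+o(1)$ of the rescaled $\mathcal R$. Summing (16) over $r$ and $t$ shows that, for small $\eta$ and $\delta$, all rounded arrays have $\beta\le CT^2\Lambda^2$.

Condition on $\boldsymbol\omega^0$ and apply Lemma 4 to $(\tilde J_k)$ with $n=T+1$. Its exponent $c$ does not depend on $(s,w)$. Choose first $\eta$ with $C_T\eta\le\rho^T$, and then $\delta$ small enough for a union bound. W.o.p., all the inverses in Lemma 4 have norm at most $CT^3\Lambda^2$.

Now let $\mathbf v_t=\tilde L_{t:0}\mathbf v_0$ for a rounded array. Then

$$
\mathbf v_t=A_{t:0}\mathbf v_0+\sum_{r<t}\sum_kA_{t:r+1}B_{rk}\tilde J_k\mathbf v_r^{(1)}. \tag{22}
$$

Taking first coordinates shows that the path $(\rho^{-t}\mathbf v_t^{(1)})_t$ is the inverse in Lemma 4 applied to $(\rho^{-t}(A_{t:0}\mathbf v_0)^{(1)})_t$. The latter path has norm at most $C\|\mathbf v_0\|$, because $\kappa<\rho$. Substituting back into (22) proves (21) for the rounded arrays, and hence for all arrays in (19).

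*Step 3: the finite-rank part.* We claim that w.o.p., uniformly over (19),

$$
\|\hat L_{T:j+1}(\hat L_j-\tilde L_j)\|\le C\Lambda\rho^{T-j}. \tag{23}
$$

For a unit vector $c\in\mathbb R^\nu$, put $\boldsymbol\zeta_k=\sum_lc_l(J_k\mathbf e_l-\boldsymbol\xi_{kl})$. The left side of (23) is at most twice the maximum of $\|\hat L_{T:j+1}\sum_kB_{jk}\boldsymbol\zeta_k\|$ over a finite $1/2$-net of such $c$. It suffices to treat one $c$.

First take $\boldsymbol\omega=\boldsymbol\omega^0$, and set $\mathbf v_{j+1}=\sum_kB_{jk}\boldsymbol\zeta_k$ and $\mathbf v_{t+1}=\hat L_t\mathbf v_t$. The $\mathbf e_l$ are within $o(1)$ of fixed combinations of the queries, so all these vectors are within $o(1)$ of program vectors. The limits $\zeta_k$ have law $\mathcal N(0,2)$. Proposition 1 and (6) give

$$
\|\mathbf v_T\|\le C\Lambda\rho^{T-j-1}+o(1).
$$

By (2), each of the limits $\zeta_k$, $v_t$ and $W_kv_t^{(1)}$ is a sum of at most $KT$ Gaussians of variance at most $C_T$, multiplied by bounded coefficients. Their $L^4$ norms are thus at most $C_T$, independently of $\nu$.

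Now pass from $\boldsymbol\omega^0$ to $\boldsymbol\omega$. By telescoping, $\mathbf v_T$ changes by at most $C_T$ times the largest norm of a row-wise product $|\boldsymbol\omega-\boldsymbol\omega^0|\,|\mathbf v|$, where $\mathbf v$ is one of the unperturbed vectors $\boldsymbol\zeta_k$, $\mathbf v_t$, $J_k\mathbf v_t^{(1)}$. For any fixed $R>0$, such a norm is at most

$$
R\delta+C_T\|(|\mathbf v|-R)_+\|\le R\delta+C_T/R+o(1).
$$

Take $R=\delta^{-1/2}$, and $\delta$ so small that the total change is at most $\rho^T$. This proves (23).

Inserting (21) and (23) into (20) gives (7). ∎

## Appendix D. Proof of Lemma 1

Fix $\delta>0$. The fields of any two states satisfy $\|\mathbf z\|,\|\mathbf z'\|\le C$. For $R$ large, at most $\delta^2N$ rows therefore have $\max\{|z_i|,|z_i'|\}>R$. Choose $R'$ such that $\|\partial_zF\|\le\delta/R$ whenever $|z|\le R$ and $\min_k|h_k|\ge R'$.

If $|u|\to\infty$ along a sequence with $u/|u|$ convergent, then $\min_k|h_k(u)|\to\infty$ a.s. By compactness of the sphere, there is $M$ such that $\mathbb P(\min_k|h_k(u)|<R')\le\delta^2$ for all $|u|\ge M$. For each such $u$, Hoeffding's inequality shows that w.o.p. at most $2\delta^2N$ rows have $\min_k|h_{ik}(u)|<R'$.

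Outside these two sets of rows,

$$
|F(s_i,z_i,h_i)-F(s_i',z_i',h_i)|\le\kappa|s_i-s_i'|+2\delta.
$$

On the remaining rows the difference is at most $\operatorname{diam}\mathsf S$. So one step maps a set of diameter $D$ to a set of diameter at most $\kappa D+C\delta$. Iterate with $n$ large and $\delta$ small. ∎

## Appendix E. Proof of Lemma 2

Define $H_0=\{0\}$, and recursively

$$
\mathcal G_{n+1}=\sigma(\theta,\ W_kf:f\in H_n,\ k\le K),\qquad H_{n+1}=L^2(\mathcal G_{n+1}).
$$

Let $P_n$ be the orthogonal projection onto $H_n$. These objects do not depend on the input.

Fix $u\in\mathcal U$ and $t$. Write $x=(x_0,\dots,x_t)^\top$ and $\Delta_n=\mathbb E[(x-P_nx)(x-P_nx)^\top]$. Iterating $F$ expresses the output path as $x=\mathcal F(s_0,(W_kx)_k,\theta)$, where $\partial_{z_k}\mathcal F=M_k$. The vectors $\zeta_k=W_k(x-P_nx)$ are independent $\mathcal N(0,\Delta_n)$. Moreover, $\zeta$, $s_0$ and $\mathcal G_{n+1}$ are mutually independent. Hence

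$$
P_{n+1}x=\mathbb E_{s_0,\zeta}\,\mathcal F\big(s_0,(W_kP_nx+\zeta_k)_k,\theta\big). \tag{24}
$$

Split $x-P_{n+1}x$ into the orthogonal terms $x-\mathbb E_\zeta x$ and $\mathbb E_\zeta x-P_{n+1}x$. The Gaussian Poincaré inequality, applied to every linear combination of the coordinates, bounds the covariance of the first term by $\mathcal R(\Delta_n)$. This is the bound of [18, Lemma 1], used here on paths. The $r$th coordinate of the second term is at most $C\kappa^r$ in absolute value. By Cauchy–Schwarz and the boundedness of $x_r$,

$$
\Delta_{n+1}\preceq\mathcal R(\Delta_n)+C\sum_{r\le t}\rho_0^{2r}E_r,\qquad\Delta_0\preceq C\sum_{r\le t}\rho_0^{r-t}E_r.
$$

Iterate the first inequality and apply Lemma 3, whose hypothesis is (9). This gives

$$
\|x_t-P_nx_t\|^2\le C\sum_{r\le t-n}\rho_0^{t-r}+C\sum_{r\le t}\rho_0^{2t}\le C\rho_0^n+C(t+1)\rho_0^{2t}, \tag{25}
$$

uniformly in $u$.

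*Synchronization.* The path $x'$ started from $s_0'$ has the same law as $x$. If $P_nx'=P_nx$, then the two paths have the same $\Delta_n$, and (24) gives $P_{n+1}x'=P_{n+1}x$. So all projections agree. Letting $n\to\infty$ in (25) yields $\|x_t-x_t'\|^2\le C(t+1)\rho_0^{2t}$. The second claim of the lemma follows from

$$
\|s_{t+1}-s'_{t+1}\|\le\kappa\|s_t-s_t'\|+C\|x_t-x_t'\|.
$$

*Total boundedness.* For each fixed $t$, the states $s_t^u$ form a totally bounded set, by Lipschitz continuity in the input. We may therefore ignore any bounded range of times. For $t\ge j$, the state $s_t^u$ is within $C\kappa^j$ of a fixed Lipschitz function of the last $j$ fields and drives.

Let $\mathcal X=\{x_t^u:u\in\mathcal U,\ t\ge0\}$, and suppose that $P_n\mathcal X$ is totally bounded, as it is for $n=0$. By (24), $P_{n+1}x_t^u$ is within $C\kappa^j$ of a continuous $L^2$-valued function of $j$ elements of $P_n\mathcal X$, a bounded $j\times j$ covariance matrix, and $j$ inputs. These arguments range over a relatively compact set. Since $j$ is arbitrary, $P_{n+1}\mathcal X$ is totally bounded.

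By (25), $\mathcal X$ itself is totally bounded. The same truncation, together with the continuity of the $W_k$, transfers this property to the states $s_t^u$. ∎
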